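# Genetic Algorithms Can Achieve Implicit Parallelism

Claude

*Autonomous unpublished manuscript*

## Abstract

Baum, Boneh and Garrett proposed k-ASP, a Royal Road function with $N$ components, $L$ alleles and hidden groups of size $k$, as a test of Holland's 'implicit parallelism'. Every Genetic Algorithm (GA) they tried slowed down exponentially in $k$. We give a GA that passes their test. It breeds by two-parent uniform crossover, culls, and moves strings between populations on a fixed schedule, and it never inspects a string. With noise of deviation $\sigma$ it solves k-ASP in $\tilde O(N+L^k(1+\sigma^2))$ queries and $\tilde O(\sqrt N+\sigma)$ generations. Up to logarithmic factors, no algorithm of any kind uses fewer queries. The analysis rests on a new Schema Theorem, in which the cost of preserving a schema is linear in its order and independent of its length. We extend the query bound to overlapping schemata. Finally we show that crossover is necessary. For binary strings and $k\le c\log N$, every unbiased algorithm that only mutates needs $\tilde\Omega(2^kN)$ queries, even without noise.

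## 1 Introduction

Holland [11] argued that a Genetic Algorithm gains its power by evaluating many building blocks, or schemata, with each query. He called this 'implicit parallelism'. His Schema Theorem, however, concerns expected frequencies over one generation and gives no running time. The Royal Road functions [14] were designed to display the effect, and on them GA's lost to hill climbing [15]. This paper shows that a GA can obtain the speedup that was hoped for.

We study the test proposed by Baum, Boneh and Garrett [2], called k-ASP. A target string $t\in\{1,\dots,L\}^N$ is hidden, and so is a division of its components into $m=N/k$ groups of size $k$. An oracle reports the number of groups on which a query agrees entirely with $t$. The goal is to find $t$. For $L=2$ this is the Royal Road function $R_1$ with its components shuffled.

About $L^k\log N$ random strings contain, between them, every correct group. An algorithm that searched for all groups in parallel would therefore pay the price $L^k$ once. Hill climbing pays it once per group. The criterion of [2] is that, for $N\gg L^k$, an implicitly parallel GA should suffer no slowdown exponential in $k$. Their calculations and experiments indicated that GA's fail this criterion, because crossover destroys all but an exponentially small fraction of the schemata of order $k$. They met it only with Explicitly Parallel Search (EPS), a binary search method that records which components are known.

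Our approach is to merge strings by *backcrossing*. To merge $A$ and $B$, start a population from copies of $A$ and let copies of $B$ immigrate slowly. Selection defends the groups that are correct in $A$, while the correct alleles of $B$ spread everywhere else. Our GA applies this step along a binary tree whose leaves are random strings. With noise of deviation $\sigma$ it uses
$$\tilde O\big(N+L^k(1+\sigma^2)\big)\ \text{queries}\qquad\text{and}\qquad \tilde O(\sqrt N+\sigma)\ \text{generations}.$$
Here $\tilde O$ hides powers of $\log(NL^k(2+\sigma))$. In particular, whenever $L^k(1+\sigma^2)\le N$, it uses $N\,\mathrm{polylog}\,N$ queries, whatever the value of $k$. The query bound is optimal among all algorithms, up to these factors. For $2^k=N$ and no noise, the GA is nearly linear on a Royal Road where hill climbing is quadratic.

The main tool is a Schema Theorem for backcrossing, which holds for every monotone fitness function. It also lets us treat schemata that overlap and carry different weights. On binary strings, if the total weight on each component is bounded, the query bound is unchanged.

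The speedup is due to crossover. Consider any algorithm that uses only unbiased mutation, with arbitrary populations, selection rules and adaptive mutation strengths. We prove that for $L=2$ and $2^k\le N^{1/150}$ it needs $\Omega(2^kN/(k^4\log N))$ queries. Hill climbing is thus nearly the best such algorithm, and crossover turns the product $2^kN$ into the sum $2^k+N$.

The earlier bounds we know for evolutionary algorithms on these functions have the product form. Wegener and Witt [22] showed that hill climbing takes $O(2^km\log(m+1))$ steps on monotone polynomials of degree $k$, and that this is tight on the Royal Road. Sudholt [19] proved a constant factor gain from crossover for $k=1$, and found similar gains experimentally on Royal Roads. Methods that learn the groups [18], or are given them [16], handle arbitrary functions of each group, but their bounds are at least $2^km$. Large gains from crossover are known on functions built for that purpose [12, 21], and [21] also uses several populations. The benefit of recombination under noise was studied for $k=1$ in [2, 7]. Burjorjee [3] gave statistical evidence of a related parallelism for a single hidden parity of fixed order. For unbiased mutation, the general lower bound of Lehre and Witt [13] is $\Omega(N\log N)$.

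Several of our ingredients are borrowed. Breeders use selection with repeated backcrossing to move genes into a new background [10], and trees of crosses to accumulate marked genes [17]. Geneticists know that a narrow founding population can make interactions visible to selection [8]. Selection among siblings appears in genetic programming as brood selection [20]. The idea in §6 of storing progress in the agreement of several strings comes from [5]. Following the best potential over batches of mutations, as we do in §7, resembles [1].

Our results are asymptotic. The constants and logarithmic factors are large, and without noise EPS remains faster. We make no claim about GA's with a single well mixed population, which are the ones studied in [2], or about deceptive functions.

§2 defines the problem and bounds what any algorithm can do. §3 describes backcrossing. §4 proves the Schema Theorem. §5 gives the GA and its analysis. §6 treats overlapping schemata. §7 proves the lower bound for mutation. §8 concludes. Appendix A compares our GA with the Idealized GA of [15].

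## 2 The k-ASP Problem

Let $N,L\ge2$. A string is *correct on* a set of components if it agrees with $t$ there. In k-ASP the fitness $f(x)$ is the number of groups on which $x$ is correct. (In [2] this number is multiplied by $k$.)

We use the noise model of [2]. The oracle returns $f(x)+\nu(x)$, where the values $\nu(x)$ are independent, identically distributed, and fixed once and for all. We assume $E[e^{\theta\nu}]\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. This includes Gaussian noise of deviation $\sigma$, and no noise at all.

The following bounds come from standard arguments.

**Theorem 1** *(a) With Gaussian noise of deviation $\sigma\ge0$, an algorithm that solves k-ASP with probability $3/4$ needs $\Omega(N\log L/\log N+L^k(1+\sigma^2))$ queries, even if it is told the groups.*

*(b) Suppose an algorithm creates $Q$ strings, each either uniformly random or the uniform crossover of two earlier strings. To create $t$ with probability $3/4$ it needs at least $\frac12\sqrt{N/\ln 4Q}-1$ generations.*

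**Proof** (a) Let $t$ be uniform and let $Q$ be the number of queries. Once the noise and the algorithm's coins are fixed, there are at most $(m+1)^Q$ sequences of answers. Hence $(m+1)^Q\ge\frac34L^N$, which gives the first term.

Now reveal $t$ outside one group, and compare with an oracle that ignores this group. The two oracles agree until the group is guessed, so the success probability is at most $(Q+1)/L^k$. If $\sigma>0$, let $n_a$ be the expected number of distinct queries to the second oracle that have value $a$ on the group. When the true value is $a$, the relative entropy of the second transcript with respect to the first is $n_a/2\sigma^2$. Since $\sum_a n_a\le Q$, the inequalities of Pinsker and Jensen bound the success probability by $L^{-k}+\sqrt{Q/(4L^k\sigma^2)}$. Thus $Q\ge\frac14L^k\max\{1,\sigma^2\}$.

(b) Let $z=\sqrt{N\ln4Q}$. By Hoeffding's inequality, with probability more than $3/4$ no random string has more than $N/2+z$ correct components, and no child has more than $z$ above the average of its parents. In generation $G$ no string then has more than $N/2+(G+1)z$. □

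### 2.1 Conventions and fixed noise

Set $\ell=C_0\ln(NL^k\Delta(2+\sigma))$, where $C_0$ is a large constant and $\Delta=1$ until §6. Then $\ell\ge k$, and all our query bounds are below $e^{\ell/10}$. The bad events below have probability $O(e^{-\ell})$ for each query, generation, component or schema, or pair of these. Their total probability is therefore less than $1/N$.

Asking the same query twice gives the same noise, and our populations will be inbred. We avoid repetitions as follows. To *test* a string $y$, make a copy $\hat y$ in which each component is redrawn uniformly with probability $\epsilon=2\ell/N$, and query $\hat y$. The answer is the *score* of $y$. The copy is then discarded.

The copy equals any given string with probability at most $(1-\epsilon/2)^N\le e^{-\ell}$. So we count a repeated query as a bad event, and from now on treat the noise as fresh in every test.

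In §§3–6 we assume $N\ge8k\ell$, so that $\epsilon\le1/4k$. If the noise is absent, or is fresh to begin with, one may take $\epsilon=0$ and drop this assumption.

## 3 Selective breeding by backcrossing

In this section and the next, $f$ may be any *monotone* function. That is, $f(x)$ depends only on the set of correct components of $x$, and does not decrease when this set grows. Call a set $S$ of components *rewarded* if, in every string correct on $S$, spoiling any one component of $S$ lowers $f$ by at least 1. The groups of k-ASP are rewarded.

### 3.1 Culling within a family

To *breed* $u$ and $v$ is to take each component from one or the other by an independent fair coin. As in [2], we breed until a child survives culling. Our threshold is soft, and is set by a sibling. A *birth* from parents $u,v$ at scale $W\ge1$ proceeds as follows.

1. Breed a child, test it, and discard it. Call its score $z_0$.
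2. Breed a new child $y$ and test it. Call its score $z$.
3. If $|z-z_0|>W$, stop and raise an *alarm*.
4. Accept $y$ with probability $e^{(z-z_0)/W-2}$. If it is rejected, go to 2.

Each pass through steps 2–4 is a *trial*. A trial ends the birth with probability at least $e^{-3}$. By a Chernoff bound, any $n\ge\ell$ births use $O(n)$ queries except with probability $e^{-\ell}$. It therefore suffices to count births.

Given $z_0$, a trial with score $z$ is accepted with probability $b(z)$, and ends the birth with probability $c(z)$, where
$$b(z)=e^{(z-z_0)/W-2}\,\mathbf 1[|z-z_0|\le W],\qquad c(z)=b(z)+\mathbf 1[|z-z_0|>W].$$

In the next lemma and in §4 we use a convention that serves only the analysis: a birth that raises an alarm returns $t$, and the run continues. This changes nothing in a run without alarms. Set $s=1/(60W)$.

**Lemma 2** *Let $x$ be the result of a birth, and let $y$ be an unculled child of the same parents.*

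*(a) If $h\ge0$ is a decreasing function of the set of correct components and $h(t)=0$, then $E[h(x)]\le E[h(y)]$.*

*(b) Suppose one parent is correct on a rewarded set $S$ with $|S|\le k$, and the other has exactly one wrong component in $S$. Then $x$ fails to be correct on $S$ with probability at most $(1-s)/2$.*

**Proof** Fix $z_0$. The function $g(z)=\min\{1,e^{(z-z_0)/W-2}\}$ is increasing, and $b\le g\le c$. Therefore
$$E[h(x)]=\frac{E[h(y)b(z)]}{E[c(z)]}\le\frac{E[h(y)g(z)]}{E[g(z)]}.$$
Harris's inequality [9] says that an increasing and a decreasing function of independent bits have nonpositive covariance. The bits recording which components of $y$ are correct are independent, and $E[g(z)\mid y]$ is increasing in them. This proves (a).

For (b), let $y_+$ and $y_-$ be the child with the correct and the wrong allele at the component in question. Use the same remaining coins, redrawn components and noise for both. Their scores satisfy $z_+\ge z_-$. Let $F$ be the event that no component of $S$ is redrawn. Then $\Pr[F]\ge3/4$, and $z_+\ge z_-+1$ on $F$. We claim that
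$$c(z_+)+c(z_-)-2b(z_-)\ge e^{-3}\,\mathbf 1_F/W.$$
If $z_-$ would raise an alarm, the left side is at least 1. If only $z_+$ would, it is at least $1-e^{-1}$. If neither would, it equals $b(z_+)-b(z_-)\ge e^{-3}(z_+-z_-)/W$. This proves the claim. Since $c\le1$, the probability in question is
$$\frac{E[b(z_-)]}{E[c(z_+)+c(z_-)]}\le\frac12-\frac14\cdot\frac{3e^{-3}}{4W}\le\frac{1-s}2.\qquad\square$$

### 3.2 Backcrossing

Let $W\ge k$, and set
$$\eta=\frac{s}{256k},\qquad M=\lceil256\ell/s\rceil,\qquad T=\lceil\ell/\eta\rceil.$$
The procedure Backcross$(A,B,W)$ is as follows.

1. Start with a population of $M$ copies of $A$.
2. For $T$ generations, create $M$ new members independently. Each is a copy of $B$ with probability $\eta$. Otherwise it is born, at scale $W$, to two parents drawn independently and uniformly from the previous generation.
3. Run $T$ more generations with no copies of $B$.
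4. Return a uniformly chosen member.

There are at most $2MT$ births. We fix a number $\Lambda=O(k\ell^2)$ such that $2MT\le\Lambda W^2$ for all $W\ge k$.

## 4 A Schema Theorem for Backcrossing

Suppose $A$ is correct on $S$ and $B$ is wrong throughout $S$. Their child is correct on $S$ with probability $2^{-k}$, so at first selection sees almost nothing. This is the obstacle identified in [2]. But the child's descendants mate mostly with strings correct on $S$, and crossover scatters the wrong alleles among them. Soon each wrong allele is alone in its string, where selection sees its full effect. Thus the tendency of crossover to break up combinations works in our favor.

**Theorem 3** *Let $f$ be monotone, and let $x$ be the string returned by* Backcross$(A,B,W)$.

*(a) If $A$ is correct on a rewarded set $S$ with $|S|\le k$, then*
$$\Pr[\text{no alarm occurs and } x \text{ is not correct on } S]\le(2T+2)e^{-\ell}.$$

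*(b) If $B$ is correct at component $i$, then*
$$\Pr[\text{no alarm occurs and } x \text{ is wrong at } i]\le e^{-\ell}.$$

**Proof** We use the convention that an alarm returns $t$. For (b), apply Lemma 2(a) to the indicator that component $i$ is wrong. The expected fraction of members wrong at $i$ is multiplied by at most $1-\eta$ in each generation of step 2, and does not grow in step 3. It ends at most $e^{-\eta T}\le e^{-\ell}$.

For (a), give a string with $d$ wrong components in $S$ the weights
$$\phi(d)=d+4s\,d(d-1),\qquad \phi^+(d)=\phi(d)+\tfrac s2d^2.$$
The quadratic term records the progress made by scattering. Since $s\le1/(60k)$, we have $\phi(d)\le\phi^+(d)\le2d$. With $\gamma=s/8$ it follows that
$$e^{\gamma\phi}\le1+\gamma\phi+\gamma^2\phi^2\le1+\gamma\phi^+.\tag{1}$$

We claim that a birth from parents with $a$ and $a'$ wrong components in $S$ satisfies
$$E[\phi^+]\le\Big(1-\frac s2\Big)\frac{\phi(a)+\phi(a')}2+4s\,aa'.\tag{2}$$
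If $a+a'=0$, both sides vanish. If $a+a'=1$, Lemma 2(b) bounds the left side by $(1+\frac s2)(1-s)/2\le(1-\frac s2)/2$.

Now let $a+a'\ge2$. By Lemma 2(a) we may replace the birth by an unculled child. Its count $d$ is a sum of independent indicators with means $0$, $\frac12$ or $1$. Writing $H=a(a-1)+a'(a'-1)$, we get
$$E[d]=\frac{a+a'}2,\qquad E[d(d-1)]\le E[d]^2-\frac{E[d]}2=\frac{H+2aa'}4.$$
Since $\phi^+(d)=(1+\frac s2)d+\frac92s\,d(d-1)$, the right side of (2) exceeds the left by at least
$$s\Big[-\frac{a+a'}2+\Big(\frac78-s\Big)H+\frac74aa'\Big]\ge\frac s2(a+a')(a+a'-2)\ge0.$$
This proves (2).

Let $\Phi_n$ be the average of $\phi$ over generation $n$, so that $\Phi_0=0$. Suppose $\Phi_n\le1/16$. The two parents are independent, so $E[aa']\le\Phi_n^2$. Each member of the next generation therefore has
$$E[\phi^+]\le\Big(1-\frac s2\Big)\Phi_n+4s\Phi_n^2+2k\eta\le\Big(1-\frac s4\Big)\Phi_n+\frac s{128}\le\max\Big\{\Phi_n,\frac1{32}\Big\}.\tag{3}$$
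The members are conditionally independent. So by (1), $U_n=e^{\gamma M\Phi_n}$ satisfies
$$E[U_{n+1}\mid\text{generation } n]\le U_n+e^{\gamma M/32}.$$
Stop when $\Phi_n$ first exceeds $1/16$, and apply Markov's inequality to the stopped value of $U_n$. The probability of stopping within $2T$ generations is at most $(2T+1)e^{-\gamma M/32}\le(2T+1)e^{-\ell}$.

In step 3 the term $2k\eta=s/128$ is absent from (3). Hence the expectation of $\Phi_n$ on the event of not having stopped is multiplied by at most $1-s/4$ in each of these generations. It ends below $e^{-sT/4}\le e^{-\ell}$. The fraction of members not correct on $S$ is at most $\Phi_n$, and (a) follows. □

Note that the bound does not depend on where the components of $S$ lie, or on how many other schemata are being defended at the same time.

## 5 GA Approach to k-ASP

We now describe our GA, which we call Pyramid. Set
$$J=\lceil\log_2(\ell L^k)\rceil,\qquad \mu_j=8\cdot2^j\Lambda mL^{-k}+\ell,\qquad W_j=8\sqrt{\ell(\mu_j+\sigma^2)}.$$

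1. Choose $2^J$ uniformly random strings. These form level 0.
2. For $j=1,\dots,J$, divide level $j-1$ into pairs $(A,B)$ in a fixed way. Run Backcross$(A,B,W_j)$ on all pairs in parallel. The results form level $j$.
3. Output the single string of level $J$. If an alarm ever occurs, give up.

**Theorem 4** *With probability at least $1-1/N$, Pyramid solves noisy k-ASP using*
$$O\big(k\ell^7N+k\ell^5L^k(1+\sigma^2)\big)$$
*queries and $O(k\ell^3(\sqrt N+\sigma))$ generations.*

By Theorem 1 the number of queries is optimal up to a power of $\ell$. For $\sigma\le\sqrt N$, so is the number of generations among algorithms that breed by uniform crossover.

### 5.1 Intuition for the running time

Ignore logarithms. A backcross costs $W^2$ queries, and it avoids alarms if $W^2$ exceeds the variance of the scores of siblings. A string at level $j$ has collected the groups of $2^j$ random strings, about $2^jm/L^k$ in all. So $W_j^2\approx2^jm/L^k+\sigma^2+1$ should suffice. There are about $L^k/2^j$ populations at this level, and together they cost about $m+L^k(1+\sigma^2)/2^j$. Populations are numerous only where they are cheap.

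This argument has a gap. Populations also discover groups that were in none of their founders. If they did so too quickly, the scale $W_j$ would be too small. We must bound this effect.

### 5.2 Proof of the running time

We compare Pyramid with two simpler processes, neither of which has alarms. In the *neutral* process, every birth returns an unculled child. In the *ideal* process, a birth returns $y$, where the pair $(y,\hat y)$ has the law of a child and its test copy reweighted by $e^{f(\hat y)/W}$.

Given the parents of a birth, let $\mu=E[f(\hat y)]$ for an unculled child $y$. Call a birth at level $j$ *calm* if $\mu\le\mu_j$.

**Lemma 5** *The outcome of a calm birth, counting an alarm as a separate outcome, is within total variation distance $O(e^{-\ell})$ of the ideal birth from the same parents.*

**Proof** Write $W=W_j$, and let $Z=z-\mu$ be the centered score of a trial. Given the parents, $f(\hat y)$ is a sum of independent indicators. So $E[e^{\theta Z}]\le e^{\theta^2(\mu+\sigma^2)}$ for $|\theta|\le1$. Taking $\theta=\pm8\ell/W$ and then $\theta=2/W$ gives
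$$\Pr[|Z|>W/2]\le2e^{-3\ell},\qquad E[e^{2Z/W}]\le2.$$

Reweight the law of a trial by the density $e^{Z/W}/E[e^{Z/W}]$. The child then has the ideal law, because the factor due to the noise cancels. Jensen's inequality gives $E[e^{Z/W}]\ge1$. By Cauchy–Schwarz, the reweighted probability that $|Z|>W/2$ is $O(e^{-\ell})$.

In the real birth we may assume $|z_0-\mu|\le W/2$. Put $\kappa=e^{(z_0-\mu)/W+2}\le e^3$. Then $\kappa b(z)=e^{Z/W}$ when $|Z|\le W/2$, and always $\kappa c(z)\le e^{Z/W}+e^3\mathbf 1[|Z|>W/2]$. So on $\{|Z|\le W/2\}$ the accepted trial has density
$$\frac{b(z)}{E[c(z)]}\ge\frac{e^{Z/W}}{E[e^{Z/W}]+2e^{3-3\ell}}.$$
This is at least $1-O(e^{-\ell})$ times the reweighted density. □

**Lemma 6** *In the ideal process, each birth is calm with probability at least $1-e^{-\ell}$.*

**Proof** The *pedigree* records which members are immigrants, who the parents of the others are, and which members are returned. It is chosen without regard to fitness, so we fix it in advance. Both the law of $(y,\hat y)$ and the weight $e^{f(\hat y)/W}$ are products over the groups. Hence, given the pedigree, the groups evolve independently, each by its own Markov chain.

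Fix a group $S$. Let $\xi$ indicate that $\hat y$ is correct on $S$, and let $p_S$ be the mean of $\xi$ for an unculled child, given the parents. On $S$, the relative entropy of a neutral birth with respect to an ideal birth is at most
$$\ln E[e^{\xi/W}]-p_S/W\le p_S(e^{1/W}-1-1/W)\le p_S/W^2.$$
In the neutral process every string is uniformly distributed, so there $p_S$ has mean $L^{-k}$.

Now fix a birth at level $j$. Consider the history on $S$ of its subtree up to this birth, followed by one unculled child and its test copy. The subtree contains fewer than $2^j$ backcrosses, and one at scale $W$ has at most $\Lambda W^2$ births. By the chain rule, the relative entropy $I$ of the neutral history with respect to the ideal history is at most $2^j\Lambda L^{-k}$.

Relative entropy dominates squared Hellinger distance. So the probabilities $p,p'$ of any event under the two laws satisfy $(\sqrt p-\sqrt{p'})^2\le I$. Apply this to the event that the last test copy is correct on $S$. In the ideal process we obtain
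$$E[p_S]\le\big(L^{-k/2}+\sqrt I\big)^2\le4\cdot2^j\Lambda L^{-k}.$$
Thus $\mu=\sum_Sp_S$ is a sum of independent variables in $[0,1]$, and $2E[\mu]+\ell\le\mu_j$. Finally
$$\Pr[\mu>\mu_j]\le e^{-\mu_j}E[e^\mu]\le e^{-\mu_j+(e-1)E[\mu]}\le e^{-\ell}.\qquad\square$$

**Proof of Theorem 4** Couple Pyramid to the ideal process birth by birth. By Lemmas 5 and 6, they first part at any given birth with probability $O(e^{-\ell})$. Outside these bad events there is no alarm.

Each group is correct in some string of level 0, except with probability $(1-L^{-k})^{2^J}\le e^{-\ell}$. Follow the path from that string to the top of the tree. At each level the group is passed on, by Theorem 3(a) if its carrier plays the role of $A$, and by Theorem 3(b) if it plays the role of $B$. So the output is $t$.

Since $2^J\le2\ell L^k$, the number of births is at most
$$\sum_{j=1}^J2^{J-j}\Lambda W_j^2=O\big(J\ell^2\Lambda^2m+\ell^2\Lambda L^k(\ell+\sigma^2)\big).$$
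Substituting $J=O(\ell)$, $\Lambda=O(k\ell^2)$ and $m=N/k$ gives the query bound. Level $j$ takes $O(k\ell W_j)$ generations, and $\sum_jW_j=O(\ell^2(\sqrt N+\sigma))$. □

## 6 Generalizations of k-ASP

The last section used the independence of the groups. We now let schemata overlap. Let
$$f(x)=\sum_{S\in\mathcal S}w_S\,\mathbf 1[x\text{ is correct on }S],$$
where the target, the family $\mathcal S$ of nonempty sets, and the weights $w_S\ge1$ are all hidden. We assume that every component $i$ satisfies $1\le\sum_{S\ni i}w_S\le\Delta$. We also assume that every set in $\mathcal S$ is a union of sets in $\mathcal S$ of size at most $k$. This covers monotone polynomials of degree $k$, and allows bonuses for larger assemblies as in hierarchical Royal Roads. Such an $f$ is monotone, every set in $\mathcal S$ is rewarded, and $|\mathcal S|\le f(t)\le\Delta N$.

One discovery may now trigger many others, so we do not fix the scale in advance. Instead we make use of the alarms. An alarm turns out to identify a string with enough new schemata to pay for a larger population. Let $W_*=100(\Delta\ell+\sigma\sqrt\ell)$.

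1. Start a pool $B_1,\dots,B_L$ with $B_a=(a,a,\dots,a)$.
2. Repeat the following round $\lceil\ell L^k\rceil$ times.
   - (a) Form $A$ by taking each component from an independently and uniformly chosen pool member. Set $A'=A$ and $W=W_*$.
   - (b) For each $a$, compute $B_a'=\text{Backcross}(A',\text{Backcross}(A,B_a,W),W)$. If an alarm occurs, let $A'$ be the child that raised it, double $W$, and restart (b).
   - (c) Replace each $B_a$ by $B'_a$.
3. Output $B_1$.

**Theorem 7** *With probability at least $1-1/N$, this algorithm outputs $t$ using*
$$O\big(kL\ell^3\Delta f(t)+k\ell^5L^{k+1}(\Delta^2+\sigma^2)\big)$$
*queries. For $L=2$ and bounded $\Delta$ this is $\tilde O(N+2^k(1+\sigma^2))$.*

Call a set of $\mathcal S$ *settled* if all pool members are correct on it at the start of the current round. Let $f_0$ be the total weight of the settled sets. Every string bred during the round is correct on them.

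**Lemma 8** *Outside bad events of probability $O(e^{-\ell})$ per test, a child $y$ that raises an alarm at scale $W\ge W_*$ has $f(y)-f_0\ge W^2/(128\Delta\ell)$.*

**Proof** Fix the parents. Let $g(y)=f(y)-f_0$, the contribution of the unsettled sets, and let $\mu=E[g(y)]$.

We use Finner's inequality [6]. If $X_S\ge0$ depends only on the coordinates in $S$ of a vector with independent coordinates, and the exponents $c_S\ge0$ satisfy $\sum_{S\ni i}c_S\le1$ for all $i$, then $E[\prod X_S^{c_S}]\le\prod E[X_S]^{c_S}$. For each unsettled $S$ take $c_S=w_S/\Delta$, and let $X_S$ be $e^{\theta\Delta}$ if $y$ is correct on $S$ and 1 otherwise. For $|\theta|\le1/\Delta$ we get
$$E[e^{\theta g(y)}]\le\exp\big((e^{\theta\Delta}-1)\mu/\Delta\big)\le\exp(\theta\mu+\theta^2\Delta\mu).$$
Hence $|g(y)-\mu|\le2\sqrt{\Delta\mu\ell}+2\Delta\ell$, except with probability $2e^{-\ell}$.

Except with probability $O(e^{-\ell})$, a test redraws at most $5\ell$ components and has noise at most $2\sigma\sqrt\ell$ in absolute value. Each redrawn component changes $f$ by at most $\Delta$. So every score in the birth is within $2\sqrt{\Delta\mu\ell}+7\Delta\ell+2\sigma\sqrt\ell$ of $f_0+\mu$.

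An alarm therefore implies $W<4\sqrt{\Delta\mu\ell}+W/2$. Thus $\mu>W^2/(64\Delta\ell)>150\Delta\ell$, and then $g(y)\ge\mu/2$. □

**Proof of Theorem 7** We argue up to the first bad event of Lemma 8 or Theorem 3. By Lemma 8, the scale never exceeds the larger of $W_*$ and $2\sqrt{128\Delta\ell f(t)}$. So every round ends.

By Theorem 3(b), $B'_a$ keeps all the correct components of $B_a$. By both parts of Theorem 3, it is also correct on every set of $\mathcal S$ of size at most $k$ on which $A$ or the final $A'$ is correct. The same then holds for the larger sets, which are unions of these.

It follows that every component is always correct in some pool member. So in each round, whatever the past, $A$ is correct on a given set of size at most $k$ with probability at least $L^{-k}$. That set is then settled for good. Each such set remains unsettled at the end with probability at most $e^{-\ell}$. These sets cover all components, so the output is $t$.

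A round that ends at scale $W$ uses $O(L\Lambda W^2)$ births. If $W>W_*$, the final $A'$ raised an alarm at scale $W/2$, so the round increases $f_0$ by at least $W^2/(512\Delta\ell)$. Since $f_0\le f(t)$, the final scales of the rounds satisfy
$$\sum W^2\le\lceil\ell L^k\rceil W_*^2+512\Delta\ell f(t).$$
Multiplying by $O(L\Lambda)$ gives the bound. □

## 7 Hill Climbing and Other Mutation Approaches

In this section we return to k-ASP, with $L=2$ and no noise. A *mutation algorithm* starts from a uniformly random string. At each step it chooses an earlier string and a radius $r$, flips $r$ uniformly chosen distinct components of a copy, and queries the result. Its choices may be random and may depend on all previous answers, but it does not see the strings.

These are the unary unbiased algorithms of [13]; see [4] for this description. They include hill climbing, simulated annealing, restarts, and population or island methods that use standard mutation without crossover.

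**Theorem 9** *Let $K=\min\{2^k,N^{1/150}\}$. A mutation algorithm that queries $t$ with probability $3/4$ needs $\Omega(KN/(k^4\log N))$ queries.*

The intuition is that an incorrect group must wander blindly for about $2^k$ flips. Once many groups are correct, a query can afford only a few flips. The difficulty is that an algorithm may use large mutations as probes, hoping to learn which of its small mutations were helpful. We will show that the randomness of a large mutation conceals this information.

We may assume that $K/k^4$ exceeds a large constant, since otherwise Theorem 1(a) gives the result. Then $k$ and $N$ are large. A mutation of radius $r$ is the complement of one of radius $N-r$. So we may assume $r\le N/2$, provided the oracle also reports the fitness of each string's complement, and the complement of $t$ counts as a success.

### 7.1 A potential function

The *distance* $d$ of a group is its number of wrong components. One random flip in the group acts on functions of $d$ by
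$$P\psi(d)=\frac dk\,\psi(d-1)+\frac{k-d}k\,\psi(d+1).$$
Set $\lambda=k^3/K$ and $\beta=2000\lambda$, so that $\beta\le1/2k$. Define $\psi(0)=\psi(k)=1+\beta$ and
$$\psi(d)=\frac{k(k-2)^2}{\binom kd\max\{(k-2d)^2,\,k\}}\qquad(0<d<k).$$

**Lemma 10** *We have $\psi(1)=\psi(k-1)=1$. For $0<d<k$ we have $\psi(d)\le1$ and $P\psi(d)\le(1-1/k)\psi(d)+\lambda$.*

**Proof** The first two claims are direct for $d=1,2,k-2,k-1$. For the remaining $d$, use $k\binom kd\ge k\binom k3\ge k(k-2)^2$.

Put $y=k-2d$. If $y^2<16k$, then $\binom k{d\pm1}=\Omega(2^k/\sqrt k)$, so $P\psi(d)=O(k^{5/2}2^{-k})\le\lambda$. Now let $y^2\ge16k$. At $0$ and $k$ the displayed formula exceeds $1+\beta$, so we may use it for both neighbors of $d$. This gives
$$\frac{P\psi(d)}{\psi(d)}\le\frac{y^2}{2k}\Big[\frac{k+2+y}{(y+2)^2}+\frac{k+2-y}{(y-2)^2}\Big]=\frac{k-2+4(k+2)/y^2}{k(1-4/y^2)^2}\le\frac{k-3/2}{k-1/2}\le1-\frac1k.\qquad\square$$

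Let $\Psi(x)$ be the sum of $\psi$ over the groups of $x$. Both $t$ and its complement have $\Psi>m$.

Lemma 10 and a direct check at $d=0,k$ give $P\psi\le(1-\beta/2)\psi+\lambda$ everywhere. Let $u_\theta$ be obtained from $u$ by flipping each component at rate $1/k$ for a continuous time $\theta$. Each group then makes $P$-steps at rate 1, so
$$E[\Psi(u_\theta)]\le e^{-\beta\theta/2}\Psi(u)+(1-e^{-\beta\theta/2})\frac m{1000}.\tag{4}$$
Letting $\theta\to\infty$ shows that a uniformly random string has $E[\Psi]\le m/1000$.

### 7.2 Progress in a window of queries

The next lemma says that a large mutation hides the nature of one extra flip.

**Lemma 11** *Let $G$ be a uniform set of $r$ components, $1\le r\le N/2$. Independently, let $i$ be uniform in a set $Y$ of at least $\rho N$ components, and let $i'$ be uniform among all components. Then $G\triangle\{i\}$ and $G\triangle\{i'\}$ are within total variation distance $1/\sqrt{\rho r}$.*

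**Proof** At a set $H$ of size $r+1$, the ratio of the first law to the second is $|H\cap Y|$ divided by $(r+1)|Y|/N$. At a set of size $r-1$, it is $|Y\setminus H|$ divided by $(N-r+1)|Y|/N$. Under the second law, $H$ is uniform given its size. So in both cases the ratio is a hypergeometric variable divided by its mean. That mean is at least $\rho r$ and bounds the variance. Hence the ratio differs from 1 by at most $1/\sqrt{\rho r}$ on average. □

Let $\Psi^*$ be the maximum of $m/2$ and the values of $\Psi$ on all strings created so far. Divide the run into *windows* of $\tau=\lceil k/\lambda\rceil$ queries.

**Lemma 12** *Whatever the past, the expected increase of $\Psi^*$ in a window is $O(k\log N)$.*

**Proof** Fix the algorithm's coins and all the *old* strings, those made before the window. Below, $\Psi^*$ denotes its value at the start of the window.

Each new string comes from its last old ancestor, its *root*, by a *chain* of at most $\tau$ mutations. Let $D=\lceil C\tau\beta^{-2}\ln N\rceil$ for a large constant $C$. Call the string *shallow* if the radii in its chain sum to at most $D$, and *deep* otherwise. Since $K^3\le N^{1/50}$, we have $k,\tau,D\le N^{1/40}$.

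*Step 1: deep strings gain nothing.* Let $u$ be old, let $\theta\ge D/m$, and put $\theta'=\min\{\theta,1\}$. By (4), $E[\Psi(u_\theta)]\le\Psi^*-\beta\theta'm/9$. The groups contribute independent terms in $[0,2]$. Each has variance at most $4\theta'$, since the group moves with probability at most $\theta'$. Bernstein's inequality gives
$$\Pr[\Psi(u_\theta)>\Psi^*]\le e^{-\Omega(\beta^2\theta'm)}\le e^{-\Omega(\beta^2D)}.$$

The law of a mutation of radius $r$ is at most $N+1$ times the law of independent flips with probability $r/N$. The latter is the continuous process run for a time at least $r/m$.

There are at most $(N+1)^{2\tau}$ sequences of answers in the window, and each determines all parents and radii. Take a union bound over these sequences and over the new strings. The probability that some deep string has $\Psi>\Psi^*$ is at most $\tau(N+1)^{3\tau}e^{-\Omega(\beta^2D)}\le1/N$.

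*Step 2: a simulation.* The *profile* of a string lists its number of groups at each distance. It determines the oracle's answer, and the law of the profile of any mutant.

Let $r_0=N^{2/5}$. Call a new string *local* if all radii in its chain are at most $r_0$. Shallow strings are local. Call a flip local or shallow if it is part of the mutation that creates such a string.

The *type* of a local flip is the pair $(d,d')$ of distances that its group would have before and after it, if it alone were applied to the root. The flip is *hidden* if neither $d$ nor $d'$ is $0$ or $k$.

We simulate the window by the following rules.

1. Local flips are independent uniform components. The profile of a local string is declared to be that of its root, changed according to the types of the flips in its chain.
2. Suppose a mutation of radius $r>r_0$ is requested of an old or local string $x$. Let $x^\circ$ be $x$ with the shallow flips in its chain undone. Apply to $x^\circ$ that many fresh uniform flips, and then the requested mutation.
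3. Other mutations are carried out as usual.

We couple the simulation with the real window, mutation by mutation, so that the local strings and all profiles agree. There are at most $\tau r_0$ local flips. Two of them fall in one group with probability at most $(\tau r_0)^2/m\le N^{-1/8}$. If this does not happen, rule 1 is faithful.

Let $\rho=N^{-1/5}$. There are at most $2k$ types. So with probability at least $1-2k\rho\tau D\ge1-2N^{-1/8}$, the type of every shallow flip is shared by at least $\rho N$ components of its root. We abandon the coupling if either of these conditions fails.

Consider a use of rule 2. For each shallow flip in the chain of $x$, apply to $x^\circ$ a fresh flip chosen uniformly among those of the same type. Except with probability $D(\tau r_0+D)k/(\rho N)=O(N^{-3/10})$, these fall in distinct groups, untouched by the flips that remain in $x^\circ$. The result then has the profile of $x$, so mutating it gives the real law of the new profile.

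Now replace these flips, one at a time, by uniform flips. Flips commute, so by Lemma 11 this changes the law of the mutant by at most $D/\sqrt{\rho r_0}=DN^{-1/10}$. The result is the string of rule 2.

Under rule 3, equal profiles can be kept equal. Summing over the window, the coupling fails with probability $O(N^{-1/20})$.

In the simulation, the position of a hidden shallow flip affects no answer. Condition on which shallow flips are hidden, and on all other random choices. The hidden shallow flips are then independent, each uniform among the hidden flips of its root.

*Step 3: shallow strings gain little.* One flip changes $\Psi$ by at most 1. So a root with $\Psi<m/4$ has no shallow descendant with $\Psi>m/2$. Consider a root $u$ with $\Psi(u)\ge m/4$. Let $q$ be its fraction of groups at distance $0$ or $k$, and let $vm$ be the sum of $\psi$ over its other groups. Then $2q+v\ge1/4$.

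For a uniform flip of type $(d,d')$, let $\delta=\psi(d')-\psi(d)$. The flip is hidden with probability $p\ge(1-q)/2\ge v/2$. A flip that is not hidden has $\delta=-\beta$, which occurs with probability $q$, or $\delta=\beta$, which occurs with probability at most $1/k$.

Hidden flips have $\delta^2\le\psi(d)+\psi(d')$. So Lemma 10 gives
$$E[\delta;\text{hidden}]\le-v/k+\lambda(1-q),\qquad E[\delta^2;\text{hidden}]\le2v+\lambda(1-q).$$
Let $\alpha=1/4k$. If $p>0$, the inequality $e^a\le1+a+a^2$ for $|a|\le1$ yields
$$E[e^{\alpha\delta}\mid\text{hidden}]\le1+\frac\alpha p\Big(2\lambda(1-q)-\frac v{2k}\Big)\le e^{\alpha(4\lambda-\beta v)}.\tag{5}$$

Define the *charge* of a flip to be $4\lambda-\beta v$ if it is hidden, and $\delta$ otherwise. Condition as at the end of Step 2, which fixes all chains and charges. By (5) and Markov's inequality, the sum of $\delta$ along a shallow chain exceeds its total charge by more than $8k\ln N$ with probability at most $N^{-2}$.

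It remains to bound the charges. Let $\chi$ be the charge of a uniform flip divided by $\beta$, so that $|\chi|\le1$. Either $q\ge1/16$ or $v\ge1/8$. Hence, as $k$ is large,
$$E[\chi]\le\frac1{500}-\frac{v^2}2+\frac1k-q\le\frac1{500}+\frac1k-\frac1{128}\le-\frac1{200}.$$
It follows that $E[e^{\chi/200}]\le1$. Given the past, the flips of one simulated shallow mutation are independent and uniform. So their total charge exceeds $400\beta\ln N$ with probability at most $N^{-2}$.

Combine these bounds with the coupling. Except with probability $O(N^{-1/20})$, every real shallow string has
$$\Psi\le\Psi^*+8k\ln N+400\beta\tau\ln N=\Psi^*+O(k\log N).$$
In the exceptional case a shallow string exceeds $\Psi^*$ by at most $D\le N^{1/40}$, which adds $o(1)$ to the expectation. By Step 1, deep strings add at most $2m/N$. □

**Proof of Theorem 9** By Markov's inequality, the first string has $\Psi\le m/2$ with probability at least $1-1/500$. Success then requires $\Psi^*$ to rise by $m/2$. By Lemma 12 and Markov's inequality, success with probability $3/4$ takes $\Omega(m/(k\log N))$ windows. Each window has $\tau\ge K/k^2$ queries. □

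## 8 Conclusion

We asked whether a GA can search for many schemata in parallel without keeping explicit track of them. On the problem proposed in [2] to test this, it can. With or without noise, Pyramid is within logarithmic factors of the best possible algorithm. On binary strings, in the range $2^k\le N^{1/150}$, every mutation algorithm is slower by a factor of $2^k$, again up to logarithms.

Two features account for this. A schema is defended only in a population that nearly all shares it, where crossover helps selection remove the defects. Also, most of the search takes place in populations that hold few schemata, and these can be small.

Several questions remain. We do not know whether Theorem 9 holds with $K=2^k$ all the way to $2^k=N$. We would like to remove the dependence on $\Delta$ from Theorem 7, and to reach $\tilde O(\sqrt N)$ generations there. It would also be useful to know whether backcrossing is competitive at practical sizes.

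## Appendix A: The Idealized Genetic Algorithm

The Idealized GA of Mitchell, Holland and Forrest [15] draws random strings, is told which of their groups are correct, and splices those groups into a saved string. It needs $O(2^k\log(m+1))$ samples. Its authors asked how a real GA could approach this speed. Baum, Boneh and Garrett [2, Appendix A] observed that it can beat the information theoretic lower bound, and concluded that its gains could not be realized.

Theorem 4 shows that, up to logarithmic factors, the information bound is the only obstacle. Without noise, Pyramid costs $\tilde O(2^k+N)$ queries. The first term is the cost of the Idealized GA, and the second is the cost of reading the $N$ bits of the target from the oracle. When $2^k\ge N$, a real GA therefore matches the idealized one up to a factor polynomial in $k$, without being told the groups.
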